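# Stable product-only methods for functions of a symmetric matrix and some related problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterations for the matrix p-th root are usually analyzed by diagonalizing the data, so that the variables separate. Rounding errors destroy the commutativity behind this argument. We show that matrix products alone can restore it. Let $u$ be the normwise relative error of one matrix operation. Let $f:[-1,1]\to[-1,1]$ be continuous and computable, with mixed backward-forward error $O(u)$, by a Boolean circuit with $s$ gates. Put $L=\log(s/u)$, and assume that $L^5u$ is below an absolute constant. We construct a fixed sequence of $O(L^3+sL)$ products, linear combinations and transpositions that returns $f(A+\Delta A)+\Delta X$ for every real symmetric $A$ with $\|A\|\le1$. Both perturbations are $O(L^4u)$, whatever the dimension, the spectrum and the conditioning. We apply this to p-th roots of positive semidefinite matrices. A randomized variant, with errors that also carry a power of the dimension, covers commuting symmetric families and normal matrices. The results are asymptotic.

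**Key words:** Matrix functions, p-th roots of matrices, numerical stability, matrix products.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, and consider the problem of computing

$$X=f(A),\tag{1}$$

for example the positive definite solution of $X^p=A$. De Abreu and Raydan [5] sought a method for this equation that needs only matrix products and is as accurate as Smith's Schur method [16]. Their iterates commute with $A$, so the matrix iteration splits into $n$ scalar ones. They observed that the same reasoning applies to other problems whose variables separate. Product-only methods are again in demand on current hardware [19].

That reasoning assumes exact arithmetic. We study it in the following model, where $\|\cdot\|$ is the spectral norm. A *product scheme* is a fixed list of products, real linear combinations and transpositions, starting from $A$ and $I$. Transpositions are exact. The other operations commit arbitrary errors subject to

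$$\|\mathrm{fl}(XY)-XY\|\le u\|X\|\|Y\|,\qquad \|\mathrm{fl}(\alpha X+\beta Y)-\alpha X-\beta Y\|\le u(|\alpha|\|X\|+|\beta|\|Y\|).\tag{2}$$

Conventional and fast multiplication satisfy (2), with $u$ equal to the unit roundoff times a polynomial in $n$ [6]. A scheme has no access to individual entries, so it cannot factorize a matrix or split it to gain precision. We want the computed result to be stable in the mixed sense:

$$X=f(A+\Delta A)+\Delta X,\qquad \Delta A=\Delta A^T,\qquad \|\Delta A\|,\ \|\Delta X\|\ \text{small}.\tag{3}$$

A stable scalar recurrence need not give (3). The classical example is the simplified Newton iteration for the square root [8]. For a simpler one, compute $\cos(2^mA)$ from $\cos A$ by $m$ steps of $Y\leftarrow2Y^2-I$, with $A=\mathrm{diag}(\pi/3,-\pi/3)$. Since $\cos A=I/2$, a symmetric off-diagonal error $u$ grows to $2^mu$ in modulus, to first order. However, the off-diagonal entries of $\cos(2^m(A+\Delta A))$ are $O(\|\Delta A\|)$ for all $m$, because the eigenvalues of $A$ are well separated.

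We prove that this obstacle can always be removed. *Every stable scalar algorithm for a continuous $f:[-1,1]\to[-1,1]$ can be turned into a product scheme satisfying (3) for all symmetric $A$ with $\|A\|\le1$.* The cost and the errors grow only by powers of $L=\log(s/u)$, where $s$ is the size of the scalar algorithm, provided that $L^5u$ is small (Theorem 2). A converse shows that the cost is optimal up to logarithmic factors among schemes that avoid overflow and underflow.

Earlier analyses treat one function at a time. The coupled iterations for matrix roots are stable with respect to perturbations near their limit [9, 10]. Nakatsukasa and Higham [13] proved backward stability of iterations for the polar factor. For a general $f$, the established route to (3) is diagonalization. Banks et al. [1] diagonalize in nearly matrix multiplication time, and Shah [15] does so for Hermitian matrices with nearly optimal precision. Both algorithms are randomized and use QR factorizations. Sobczyk [17] gives a deterministic diagonalization of similar cost in exact real arithmetic. We know of no earlier general result for product schemes.

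Three ideas are borrowed. Reading binary digits from the phases of $W,W^2,W^4,\dots$ is Kitaev's phase estimation [12], which also inspired the classical eigensolver in [2]. Restoring a signal after each gate goes back to von Neumann [14]. Improving an approximate group representation by averaging is Kazhdan's method [11]. The main new step is to compute all the powers of one nearby matrix without doubling the error at each squaring.

Section 2 contains the general analysis. Section 3 applies it to the p-th root, and Section 4 treats several commuting matrices. Section 5 discusses cost and limitations.

## 2 A general analysis for functions of a symmetric matrix

All constants in $O(\cdot)$ are absolute. A number in $[-2,2)$ is written as $-2+\sum_{i\ge1}2^{2-i}x_i$, with digits $x_i\in\{0,1\}$. A *scalar algorithm* is a circuit of $s\ge1$ NAND gates. It receives the $b+2$ digits of a grid point $t\in2^{-b}\mathbb Z\cap[-2,2)$, where $b\ge2$, and returns the digits of a number $y(t)\in[-1,1]$. Throughout this section,

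$$L=b+\lceil\log_2(s/u)\rceil,\qquad r=\lceil\log_2L\rceil+2,\qquad L^5u\le c,\tag{4}$$

where $c$ is a sufficiently small absolute constant.

A complex matrix is stored as two real ones, and *symmetric* always means $V^T=V$. After each formula in our algorithms we replace the result $Y$ by $(Y+Y^T)/2$. On matrices of bounded norm, the stored result is then within $O(u)$ of a symmetric matrix, with which we identify it. Thus each formula commits a symmetric error of norm $O(u)$. We write $X\circ Y=(XY+YX)/2$ and $[X,Y]=XY-YX$.

We use two maps. The first is the Newton–Schulz map $g(Y)=(3Y-YY^*Y)/2$, whose $k$-th iterate is denoted by $g^k$. If $Y$ is within $d\le1/2$ of a unitary $W$, and $U$ is the unitary polar factor of $Y$, then

$$\|U-W\|\le d+O(d^2),\qquad\|g(Y)-U\|=O(d^2).\tag{5}$$

Indeed, for $Y=W(I+E)$, both $U$ and $g(Y)$ equal $W(I+(E-E^*)/2)+O(d^2)$. If $Y$ is symmetric, so is $U$. The map $g$ has Lipschitz constant at most 4 on the ball $\|Y\|\le1.1$. On the real line it is odd, maps $[-2,2]$ into $[-1,1]$, and satisfies

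$$g(x)-1=-\tfrac12(x+2)(x-1)^2.\tag{6}$$

In particular, $1-u\le g^r(x)\le1$ for $x\in[1/2,1]$.

The second map is the *average* defined by a list $U_0,\dots,U_k$:

$$T=T_{U_k}\cdots T_{U_0},\qquad T_U(V)=\tfrac12V+\tfrac14(UVU^*+U^*VU).$$

For a unitary list, $T$ does not increase norms. If $U=R+iS$ with $R,S$ real symmetric, then $T_U(V)=(V+RVR+SVS)/2$, which preserves real matrices and symmetric matrices.

Our first lemma says that, to first order, the errors in the list only rotate the result. The rotation is the same for every matrix that nearly commutes with the list.

**Lemma 1** *Let $T$ and $T^\circ$ be defined by unitary lists $(U_j)$ and $(W_j)$ with $\sum_j\|U_j-W_j\|\le\delta\le1$. Then $\|TV-T^\circ V\|\le2\delta\|V\|$ for all $V$. Moreover, there is a unitary $Q$ with $\|Q-I\|\le2\delta$ such that*

$$TV=Q(T^\circ V)Q^*+O(\delta^2+\delta\|V-V^\circ\|)$$

*whenever $\|V^\circ\|\le1$ and $V^\circ$ commutes with every $W_j$. If both lists are symmetric, $Q$ is real.*

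**Proof.** Let $e_0,\dots,e_k$ be independent and take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put $\Pi=U_k^{e_k}\cdots U_0^{e_0}$, and define $\Pi^\circ$ in the same way from $(W_j)$. Then $TV=\mathbb E\,\Pi V\Pi^*$ and $\|\Pi-\Pi^\circ\|\le\delta$. This gives the first claim.

Write $\Pi=e^B\Pi^\circ$, using the principal logarithm. Then $B$ is skew-Hermitian and $\|B\|\le2\delta$. Set $Q=e^{\mathbb EB}$. Since $V^\circ$ commutes with $\Pi^\circ$,

$$TV^\circ=\mathbb E\,e^BV^\circ e^{-B}=V^\circ+[\mathbb EB,V^\circ]+O(\delta^2)=QV^\circ Q^*+O(\delta^2).$$

For $E=V-V^\circ$, both $TE$ and $Q(T^\circ E)Q^*$ are within $O(\delta\|E\|)$ of $T^\circ E$. Adding the two estimates proves the second claim, because $T^\circ V^\circ=V^\circ$.

For symmetric lists, reversing the signs of all $e_j$ conjugates the entries of $\Pi$, $\Pi^\circ$ and $B$. Hence $\mathbb EB$ is real. $\square$

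The next lemma shows that averaging turns an error in a high power of $W$ into a backward error in $W$.

**Lemma 2** *Let $W$ be symmetric and unitary, let $N=2^{k+1}$, and let $T^\circ$ be defined by $W,W^2,\dots,W^{2^k}$.*

*(a) For every $V$, $\|[W,T^\circ V]\|\le2\|V\|/N$.*

*(b) If $V$ is symmetric and unitary and $\|V-W^N\|\le\epsilon\le1$, there is a symmetric unitary $W'$ with*

$$\|W'-W\|\le2\epsilon/N,\qquad T^\circ V=(W')^N+O(\epsilon^2).$$

**Proof.** The real and imaginary parts of $W$ are commuting symmetric matrices. Hence $W=e^{iH}$ with $H$ real symmetric. Put $W^t=e^{itH}$ and

$$DV=\frac1N\sum_{l=0}^{N-1}W^{l-(N-1)/2}\,V\,W^{-l+(N-1)/2}.$$

The map $D$ does not increase norms, and it preserves real symmetric matrices. In an eigenbasis of $H$, consider an entry whose two eigenvalues differ by $x$. The map $D$ multiplies it by $\prod_{j=0}^k\cos(2^{j-1}x)$, and $T^\circ$ multiplies it by the square of this number. Therefore $T^\circ=D^2$. The sum in $W(DV)W^*-DV$ telescopes, which gives (a).

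For (b), write $V=W^{N/2}e^{iK}W^{N/2}$, with $K$ real symmetric and $\|K\|\le2\epsilon$. Set

$$G=DK,\qquad W'=W^{1/2}e^{iG/N}W^{1/2}.$$

In the expansion of $(W')^N$, the terms of degree at least two in $G$ have total norm at most $e^{\|G\|}-1-\|G\|$. Consequently,

$$(W')^N=W^{N/2}(I+iDG)W^{N/2}+O(\epsilon^2).$$

Since $DG=T^\circ K$, the right side is $T^\circ V+O(\epsilon^2)$. $\square$

These two facts suggest that all stored powers should pass through the same average after each squaring.

**Algorithm 1** Repeated squaring with a common average

1. Let $U_0$ be the Taylor polynomial of degree $L$ of $e^{i\pi A/4}$, evaluated by Horner's rule.
2. For $k=0,\dots,3L-1$:
   - Let $T$ be the average defined by the current $U_0,\dots,U_k$.
   - Set $U_{k+1}=U_k^2$.
   - With this fixed $T$, replace $U_j$ by $g(TU_j)$ for $0\le j\le k+1$.

**Lemma 3** *Let $A$ be real symmetric with $\|A\|\le1$. Algorithm 1 uses $O(L^3)$ operations. There is a real symmetric $\tilde A$ such that its computed output satisfies*

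$$\|\tilde A-A\|=O(L^4u),\qquad\|U_j-e^{i2^j\pi\tilde A/4}\|=O(L^2u)\quad(0\le j\le3L).$$

**Proof.** The operation count is immediate. Put $\eta=c_1Lu$ and $\delta=40L^2\eta$. We prove the following by induction, for suitable absolute constants $c_0,c_1$. When the list has $k+1$ members, there are symmetric unitary matrices $W$ and $\bar U_0,\dots,\bar U_k$ such that

$$\|U_j-\bar U_j\|\le c_0u,\qquad\|\bar U_j-W^{2^j}\|\le(1+3(k-j))\eta.\tag{7}$$

Here the bar is only a label. For $k=0$, take $W=\bar U_0=e^{i\pi A/4}$. Each Horner step multiplies the previous error by at most $\pi/4$, so the total error is $O(u)$.

Assume (7), and let $\bar T$ be defined by the $\bar U_j$. Each stage of $\bar T$ is nonexpansive, so the computed average differs from $\bar T$ by $O(Lu)$ on bounded matrices. Apply Lemma 1 to $(\bar U_j)$ and $(W^{2^j})$, whose distances sum to at most $\delta$. This gives a real orthogonal $Q$. Apply Lemma 2(b) to $V=\bar U_k^2$, with $\epsilon=2\eta$, and set

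$$W_+=QW'Q^T.$$

By (4), $\delta^2\le Lu$ when $c$ is small enough. Hence the computed $TU_{k+1}$ is within $O(Lu)$ of $W_+^{2^{k+1}}$.

For $j\le k$ we have

$$\|T^\circ\bar U_j-W^{2^j}\|\le\|\bar U_j-W^{2^j}\|,\qquad\|(W')^{2^j}-W^{2^j}\|\le2\eta.$$

So the computed $TU_j$ is within $(1+3(k-j))\eta+2\eta+O(Lu)$ of $W_+^{2^j}$.

Take the polar factors of these computed matrices as the new $\bar U_j$. The squares of the distances above are at most $u$. Thus (5) gives the first part of (7) with an absolute $c_0$, and adds only $O(u)$ to those distances. Choose $c_1$ so that the $O(Lu)$ terms are at most $\eta$, and then choose $c$. This proves (7) for $k+1$.

Each step moves $W$ by $O(\delta)$, so the final $W$ is within $O(L^4u)$ of $e^{i\pi A/4}$. Both matrices are within $0.9$ of $I$. Define $\tilde A=(4/\pi i)\log W$. The power series of the logarithm gives $\|\tilde A-A\|=O(L^4u)$. $\square$

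From now on, $T$ is the computed average defined by the output of Algorithm 1, and $T^\circ$ is defined by the exact powers of $W=e^{i\pi\tilde A/4}$. Lemma 1, Lemma 2(a) and the same power series give

$$\|TV-T^\circ V\|=O(L^3u),\qquad\|[\tilde A,T^\circ V]\|=O(2^{-3L})\qquad(\|V\|\le2).\tag{8}$$

We next run the scalar algorithm on all eigenvalues of $\tilde A$ at once. Digits are discontinuous, so we use two overlapping families of cells. Put $h=2^{-b}$ and fix a parity $\sigma\in\{0,1\}$. For $\rho\in[2/3,3/4]$, the *cells of radius $\rho$* are

$$\{\lambda:|\lambda-qh|\le\rho h\},\qquad q\equiv\sigma\pmod2.$$

A *signal* $v$ assigns a value $\pm1$ to each cell, with $+1$ standing for the digit 1. We extend it by zero outside the cells of radius $3/4$. Let $P_\rho^\pm$ be the spectral projector of $\tilde A$ for the cells of radius $\rho$ on which $v=\pm1$, and let $P_\rho=P_\rho^++P_\rho^-$. We measure how well a matrix $V$ carries $v$ by

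$$e_\rho(V,v)=\max_\pm\|(V\mp I)P_\rho^\pm\|.$$

This quantity does not increase when $\rho$ decreases, and

$$e_\rho(V,v)\le\|(V-v(\tilde A))P_\rho\|\le2e_\rho(V,v).$$

Define the *restoration* $\mathcal R(V)=g(TV)$. We will use $m=s+(b+1)r$ restorations for each parity. Put $\tau=1/(12m)$.

**Lemma 4** *There is $\zeta=O(L^3u)$, with $\zeta\ge u$, for which the following holds. If $V$ is real symmetric, $\|V\|\le7/4$ and $2/3+\tau\le\rho\le3/4$, then the computed restoration satisfies*

$$\|\mathcal R(V)\|\le1+O(u),\qquad e_{\rho-\tau}(\mathcal R(V),v)\le2e_\rho(V,v)^2+\zeta.$$

**Proof.** The norm bound holds because $TV$ is real symmetric with norm at most 2.

Put $Y=T^\circ V$, $P=P_\rho^+$, $P'=P_{\rho-\tau}^+$ and $e=e_\rho(V,v)$. Since $(Y-I)P=T^\circ((V-I)P)$, we have $\|(Y-I)P\|\le e$.

We use the following result [4], [3, Section VII.2]. If $P_1,P_2$ are spectral projectors of a Hermitian $H$ for sets at distance at least $d>0$, then $\|P_1YP_2\|\le\frac{\pi}{2d}\|[H,Y]\|$ for every $Y$. By (4), $1/\tau\le2^{2L}$ and $1/h\le2^Lu$. Hence (8) gives

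$$\|(I-P)YP'\|=O\bigl(2^{-3L}/(\tau h)\bigr)=O(u).$$

It follows that

$$(Y-I)^2P'=(Y-I)P\,(Y-I)P'+(Y-I)(I-P)YP'$$

has norm at most $e^2+O(u)$. By (6), $\|(g(Y)-I)P'\|\le2e^2+O(u)$. The sign $-1$ is treated in the same way, since $g$ is odd. Finally, (8) gives $\mathcal R(V)=g(Y)+O(L^3u)$. $\square$

Since $2e^2+\zeta\le\max(4e^2,2\zeta)$, an error of at most $1/5$ falls to at most $2\zeta$ after $r$ restorations. An error $O(\zeta)$ does so after one.

It remains to produce the input digits. For $|\lambda|\le1.1$, put

$$x=\frac{\lambda+2+(1-\sigma)h}{4}\in(0,1),\qquad\theta_j=2^j\pi x.$$

On the cell of radius $3/4$ about $qh$, the integer part of $2^{b+1}x$ is $(q-\sigma)/2+2^b$, and its fractional part lies in $[1/8,7/8]$. Thus the input digits of $qh$ are the first $b+1$ binary digits of $x$, followed by $\sigma$. Let $v_j$ be their signals. The pair $(v_j,v_{j+1})$ determines the quadrant of $\theta_j$ for $j\le b$, and we obtain

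$$-v_{b+1}\sin\theta_{b+1}\ge\sin\frac\pi8,\qquad 1\le v_j(v_{j+1}\cos\theta_j-\sin\theta_j)\le\sqrt2\quad(j\le b).\tag{9}$$

Moreover, $e^{i\theta_j}=\omega_je^{i2^j\pi\lambda/4}$ for a known constant $\omega_j$ of modulus one.

**Algorithm 2** General product scheme

1. Run Algorithm 1.
2. For $\sigma=0,1$:
   - Let $C_j$ and $S_j$ be the real and imaginary parts of $\omega_jU_j$.
   - Set $V_{b+2}=(2\sigma-1)I$ and $V_{b+1}=\mathcal R^r(g^3(-S_{b+1}))$.
   - For $j=b,\dots,1$, set $V_j=\mathcal R^r\bigl(\frac56(V_{j+1}\circ C_j-S_j)\bigr)$.
   - Run the circuit on $V_1,\dots,V_{b+2}$. A gate with inputs $V,V'$ returns $\mathcal R\bigl(I-\frac14(I+V)(I+V')(I+V)\bigr)$.
   - From the output digits $Y_i$, form $X_\sigma=-2I+\sum_{i\le L+2}2^{1-i}(I+Y_i)$.
3. Set $\Phi=\frac12\bigl(I+g^r(\operatorname{Re}U_{b+2})\bigr)$.
4. Return $X=X_0\circ\Phi+X_1\circ(I-\Phi)$.

**Theorem 1** *Assume (4), and let $A$ be real symmetric with $\|A\|\le1$. Algorithm 2 uses $O(L^3+sL)$ operations. For all errors allowed by (2),*

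$$X=\varphi(\tilde A)+O(L^4u),\qquad\|\tilde A-A\|=O(L^4u),$$

*where $\varphi(\lambda)$ is a convex combination of the values of $y$ at two grid points within $2^{-b}$ of $\lambda$. The real symmetric matrix $\tilde A$ depends only on the run of Algorithm 1.*

**Proof.** There are $2m$ restorations, each costing $O(L)$ operations. This gives the count.

Fix $\sigma$. Start from $\rho=3/4$ and decrease $\rho$ by $\tau$ at each restoration, so that it ends at $2/3$. We claim that every input digit and every gate output has norm at most $1+O(u)$ and carries its signal with error at most $2\zeta$.

We need one rule for products. Suppose that $V,V'$ and the functions $v,v'$ are bounded by absolute constants, and that $(V-v(\tilde A))P_\rho$ and $(V'-v'(\tilde A))P_\rho$ are $O(\zeta)$. Then

$$VV'P_\rho=VP_\rho\,v'(\tilde A)+O(\zeta)=(vv')(\tilde A)P_\rho+O(\zeta).\tag{10}$$

By Lemma 3, this rule applies to $C_j$ and $S_j$, with the functions $\cos\theta_j$ and $\sin\theta_j$.

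Since $g^3(\sin(\pi/8))>0.9$ and $g$ increases on $[0,1]$, the matrix $g^3(-S_{b+1})$ carries $v_{b+1}$ with error below $1/5$. If the claim holds for $V_{j+1}$, then (9) and (10) show that $\frac56(V_{j+1}\circ C_j-S_j)$ carries $v_j$ with error at most $0.18+O(\zeta)<1/5$. All these matrices have norm at most $7/4$. Lemma 4 therefore proves the claim for the input digits.

On $\{-1,1\}^2$, the polynomial $1-\frac14(1+v)^2(1+v')$ is NAND. By (10), the argument of $\mathcal R$ at a gate carries the correct signal with error $O(\zeta)$. Its norm is at most $1+O(u)$, because $\frac14(I+V)(I+V')(I+V)$ has spectrum in $[-O(u),2+O(u)]$. One restoration proves the claim for that gate.

Let $y_\sigma(\lambda)=y(qh)$, where $q$ is an integer of parity $\sigma$ nearest to $\lambda/h$. Let $P^{(\sigma)}$ be the projector $P_{2/3}$ for that parity. We have shown that

$$\|X_\sigma\|=O(1),\qquad(X_\sigma-y_\sigma(\tilde A))P^{(\sigma)}=O(\zeta).$$

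Put $w(\lambda)=\frac12\bigl(1+g^r(\cos(\pi\lambda/h))\bigr)\in[0,1]$. Lemma 3 and the Lipschitz bound for $g$ give

$$\Phi=w(\tilde A)+O(4^rL^2u)=w(\tilde A)+O(L^4u).$$

Outside the even cells of radius $2/3$, we have $\cos(\pi\lambda/h)\le-1/2$, so $w\le u$. Outside the odd cells, likewise, $1-w\le u$. Hence

$$X_0\Phi=(wy_0)(\tilde A)+O(L^4u),\qquad X_1(I-\Phi)=((1-w)y_1)(\tilde A)+O(L^4u).$$

Adding and symmetrizing proves the theorem, with $\varphi=wy_0+(1-w)y_1$. $\square$

We say that a scalar algorithm has *error $\epsilon$ for $f$* if, for each grid point $t\in[-1,1]$, there is $t'\in[-1,1]$ with $|t-t'|\le\epsilon$ and $|y(t)-f(t')|\le\epsilon$. This is (3) for $n=1$. Our main result is that it suffices for every $n$.

**Theorem 2** *Let $f:[-1,1]\to[-1,1]$ be continuous and have a scalar algorithm with error $\epsilon$. Assume (4). There is a product scheme with $O(L^3+sL)$ operations, independent of $n$, with the following property. For every real symmetric $A$ with $\|A\|\le1$, and all errors allowed by (2), its output satisfies (3) with $\|A+\Delta A\|\le1$ and*

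$$\|\Delta A\|\le\epsilon+2^{-b}+O(L^4u),\qquad\|\Delta X\|\le\epsilon+O(L^4u).$$

**Proof.** Add $O(b)$ gates that clip the input to $[-1,1]$, and apply Theorem 1. This changes $L$ by at most a constant factor.

Let $\lambda$ be an eigenvalue of $\tilde A$. Then $\varphi(\lambda)$ is within $\epsilon$ of a convex combination of values $f(t_0')$ and $f(t_1')$. Both points lie in $[-1,1]$, within $\epsilon+2^{-b}+O(L^4u)$ of $\lambda$. By continuity, the combination equals $f(\lambda')$ for some $\lambda'$ between them. Define $A+\Delta A$ by replacing each eigenvalue $\lambda$ of $\tilde A$ with $\lambda'$. $\square$

The converse is elementary.

**Proposition 1** *Let $f:[-1,1]\to[-1,1]$. Suppose that a scheme with $k$ operations satisfies (3) for $n=1$, with both perturbations at most $\epsilon$, for all errors allowed by (2). Suppose that it runs on the grid without overflow or underflow using $t$-bit significands and exponents, where $t>b$ and $2^{-t}\le u/8$. Then $f$ has a scalar algorithm with error $\epsilon+u$ and $O(kt^2)$ gates.*

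**Proof.** That arithmetic obeys (2), including the rounding of coefficients. Each operation takes $O(t^2)$ gates. Run the scheme, clip its result to $[-1,1]$, and round it to fixed point. $\square$

Thus, up to logarithmic factors, the number of matrix operations needed to evaluate $f(A)$ stably is the number of bit operations needed to evaluate $f$ stably.

## 3 Analysis for computing the matrix p-th root

Theorem 2 asks for no smoothness. The singularity of $t^{1/p}$ at zero therefore imposes no restriction on the condition number.

**Theorem 3** *Let $p\ge2$ and $\ell=\log_2(p/u)$, and assume that $p\ell^5u$ is below a sufficiently small absolute constant. There is a product scheme with $O(\ell^4\log p)$ operations with the following property. For every real symmetric positive semidefinite $A$ with $\|A\|\le1$, there is a positive semidefinite $\hat A$ such that its output $X$ satisfies*

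$$\|\hat A-A\|=O(\ell^4u),\qquad\|X-\hat A^{1/p}\|=O(\ell^4u),\qquad\|X^p-A\|=O(p\ell^4u).$$

**Proof.** Take $f(t)=\max(t,0)^{1/p}$ and $b=\lceil\ell\rceil+1$. For $t\le0$, the scalar algorithm returns zero. Otherwise it performs $b$ bisection steps for $y^p=t$ on $[0,1]$, using binary powering with truncation to $b$ places.

Each computed power has error at most $p2^{-b}$. The final interval has length $2^{-b}$, and the computed powers of its endpoints enclose $t$. Its left endpoint $y$ therefore satisfies $|y^p-t|\le2p2^{-b}\le u$. Since $y=f(y^p)$, the algorithm has error $u$. It has $O(\ell^3\log p)$ gates, so $L=O(\ell)$.

Apply Theorem 2, and let $\hat A$ be the positive part of $A+\Delta A$. Since $A$ is positive semidefinite, $\|\hat A-A\|\le2\|\Delta A\|$. The residual bound follows by telescoping $X^p-(\hat A^{1/p})^p$ and using $\|\hat A\|\le1$. $\square$

Up to the logarithmic factor, this is a residual bound of the kind obtained from the Schur method. It includes singular matrices.

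The same argument gives a finite precision counterpart of the separation theorem in [5]. Fix the step lengths in

$$x_{k+1}=x_k-(x_k^p-a)/\alpha_k,\qquad x_0=\kappa_1+\kappa_2a.$$

Suppose that $|\alpha_k|\ge\alpha$, where $0<\alpha\le1$, and that the iterates stay in $[-1,1]$ for all $a\in[0,1]$. One step amplifies a scalar error by at most $1+p/\alpha$. Hence $O(k\log(2p/\alpha)+\log(1/u))$ digits suffice to compute $x_k(a)$ within $u$. For $A$ as in Theorem 3, Theorem 2 then reproduces the exact $k$-th matrix iterate of a nearby problem. Both errors are $O(L^4u)$, and $k$ enters $L$ only through $\log k$.

## 4 Some related problems

Theorem 2 applies directly to $\cos(tA)$, $\sin(tA)$ and the Fermi function $(I+e^{tA})^{-1}$. For $t\ge4$, scalar algorithms with error $u$ have size polynomial in $\log(t/u)$. Thus $L=O(\log(1/u)+\log\log t)$. In the example of Section 1, by contrast, the error was proportional to $t$.

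De Abreu and Raydan also consider $X^2+BX+C=0$ with commuting symmetric coefficients. Such families can be jointly diagonalized by a randomized method [7]. We give a product-only alternative. It uses a random shift to keep the eigenvalues away from the cell boundaries, a device familiar from [15, 18].

**Theorem 4** *There is an absolute constant $a$ with the following property. Let $A_1,\dots,A_d$ be commuting real symmetric $n\times n$ matrices of norm at most one. Let $y$ be any scalar algorithm with $d$ inputs, $s$ gates and $2^{-b}\le u$. Define $L$ as in (4), let $0<\beta<1$, and assume that*

$$\epsilon=(ndL/\beta)^au\le1.$$

*There is a product scheme with $O((dL)^3+sdL)$ operations, depending on one random scalar but not on the matrices, for which the following holds with probability at least $1-\beta$. For all errors allowed by (2), there are commuting symmetric $\tilde A_i$, with eigenvalues on the grid, such that*

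$$\|\tilde A_i-A_i\|\le\epsilon,\qquad\|X-y(\tilde A_1,\dots,\tilde A_d)\|\le\epsilon.$$

*The same holds for Hermitian matrices, with conjugate transposition in place of transposition.*

**Proof.** Put $M=dL$, $\gamma=\beta/(4nM)$ and $\Gamma=(M/\gamma)^{a_0}$, where $a_0$ is a large absolute constant. Let $k$ be the largest integer with $2^k\Gamma^2u\le1$. For large $a$, we have $1\le k\le b$.

Choose $\xi$ uniformly from $2^{-b}\mathbb Z\cap[0,2)$, and set $B_i=(A_i+(1+\xi)I)/4$. Let $x\in[0,1)$ be an eigenvalue of some $B_i$, and let $1\le j\le k$. Then $2^jx\bmod1$ is uniform on equally spaced points, with spacing at most $\gamma$. By a union bound, with probability at least $1-3\gamma nM\ge1-\beta$, all these numbers $2^jx$ are at distance at least $\gamma$ from the integers. Assume this event.

The $j$-th digit of $B_i$ is represented by

$$Z_{ij}=\operatorname{sign}(Y_{ij}),\qquad Y_{ij}=2^j\Bigl(B_i-\sum_{l<j}2^{-l-1}(I+Z_{il})\Bigr)-I.$$

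The eigenvalues of $Y_{ij}$ have moduli in $[\gamma,1]$. We compute the first digits of all $d$ matrices, then their second digits, and so on. Each new digit takes three steps.

1. Form $Y_{ij}$ and apply $g$ to it $O(\log(L/\gamma))$ times. Call the result $\hat Z$.
2. Apply the average defined by the old digits to $\hat Z$, to the old digits and to all $B_l$. Then apply $g$ once to each old digit, and $r+1$ times to $\hat Z$.
3. Replace each $B_l$ by $(B_l+\hat ZB_l\hat Z)/2$, and store $\hat Z$ as the new digit.

We maintain a *reference family*, consisting of an orthogonal conjugate of the exact $B_l$ and their exact digits. The induction hypothesis is that, after $t$ digits, every stored matrix is within $(t+1)\eta$ of its reference, where $\eta=O(L^2Mu)$. In addition, each stored digit is within $O(u)$ of a symmetric orthogonal matrix. For large $a_0$, the sum $\delta$ of the digit errors is at most $\Gamma u$.

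*Step 1.* We have $g(x)\ge11x/8$ on $[0,1/2]$. Together with (6), this shows that the stated number of iterations brings the exact $Y_{ij}$ within $u$ of its sign. These iterations amplify errors by at most $(L/\gamma)^{O(1)}$. For large $a_0$, the distance from $\hat Z$ to its reference $Z$ is therefore at most

$$\theta=2^j\Gamma u\le1/\Gamma.$$

*Step 2.* Apply Lemma 1, and conjugate the reference family by the resulting $Q$. Since $\delta^2+\delta\theta=O(u)$, that lemma and (5) show that the old errors increase by $O(Mu)$.

The exact average over commuting involutions maps every matrix to one that commutes with them. Hence the averaged $\hat Z$ is within $O(Mu)$ of a symmetric $Z^\sharp$ that commutes with the old reference digits and satisfies $\|Z^\sharp-Z\|\le\theta$. After the applications of $g$, the stored $\hat Z$ is within $O(L^2Mu)$ of $Z'=\operatorname{sign}(Z^\sharp)$. By (5), it is also within $O(u)$ of an involution.

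*Step 3.* Since $\|Z'-Z\|\le2\theta$, we can write $Z'Z=e^{2K}$, with $K$ skew and $\|K\|=O(\theta)$. The matrix $K$ commutes with the old reference digits, and $ZKZ=-K$. Hence $Z'=e^KZe^{-K}$.

Each reference $B_l$ is a linear combination of $I$ and the old digits, plus a remainder $E_l$ with $\|E_l\|\le2^{1-j}$. The remainder commutes with $Z$, so

$$\tfrac12(E_l+Z'E_lZ')=\tfrac12(E_l+e^{2K}E_le^{-2K})=e^KE_le^{-K}+O(\theta^22^{-j}).$$

The last term is $O(u)$. Now conjugate the reference family by $e^K$. This fixes the old digits and turns $Z$ into $Z'$. Averaging with $Z'$ does not increase errors, and using $\hat Z$ instead adds $O(L^2Mu)$. This completes the induction.

Each digit moves the reference $B_l$ by $O(\delta+\theta2^{-j})=O(\Gamma u)$. Using the final reference digits, set

$$\tilde A_i=2\sum_{j\le k}2^{-j}(I+Z_{ij})-(1+\xi)I.$$

These matrices commute and have eigenvalues on the grid. They satisfy

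$$\|\tilde A_i-A_i\|=O(2^{-k}+M\Gamma u)=O(\Gamma^2u).$$

Finally, prepend $O(db)$ gates that undo the shift, and run the circuit as in Algorithm 2, using the average defined by all stored digits. The proof of Lemma 4 applies with $\zeta=O(M^5u)$ and with $P^\pm$ the full eigenprojectors of each signal. The term $(I-P)YP'$ now vanishes, because the exact average commutes with every signal. The output error is $O(M^5u)$. Taking $a$ large enough gives both bounds.

In the Hermitian case, replace orthogonal matrices by unitary ones throughout. $\square$

For the quadratic equation, assume $\|B\|,\|C\|\le1$ and $B^2-4C\succeq0$. Let $y$ approximate

$$\tfrac18\Bigl(-t_1+\sqrt{\max(t_1^2-4t_2,0)}\Bigr)$$

within $u$. Four times the output then has residual $O(\epsilon)$.

For a normal $A$ with $\|A\|\le1$, write $A=A_1+iA_2$ with commuting Hermitian parts. Run circuits for the real and imaginary parts of $\frac12(t_1+it_2)^{1/p}$ on the same digits. This gives a matrix within $O(\epsilon)$ of a p-th root of a normal matrix within $O(\epsilon)$ of $A$. No separation from the branch cut is needed.

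## 5 Final remarks

For symmetric matrices and continuous bounded functions, loss of commutativity can be repaired by products alone, at a polylogarithmic cost in work and accuracy.

Suppose that $f$ has scalar algorithms with error $\epsilon$ and size polynomial in $\log(1/\epsilon)$. With stable fast multiplication [6], Theorem 2 gives a deterministic algorithm with mixed error $\epsilon$. It uses a number of matrix operations polynomial in $\log(1/\epsilon)$, and

$$\log_2(1/\epsilon)+O(\log n+\log\log(1/\epsilon))$$

bits of precision. For matrix functions, this attains the precision bound of [15] without randomization or factorizations. The scheme has no data-dependent branches.

We report no numerical experiments. The constants and the powers of $L$ have not been optimized, and we do not expect Algorithm 2 to be faster than the Schur method in double precision. Iterations designed for a single function also use fewer products.

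Our proofs do not cover nonnormal matrices. They also leave open whether Theorem 4 can be made deterministic and independent of the dimension for continuous functions.
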